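\documentclass[a4paper,12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{exam}[equation]{Example}
\newenvironment{pf}[1]{\noindent{\sc Proof}#1.\ }
  {\hspace*{\fill}$\diamondsuit$\par\medskip}
\renewcommand{\labelenumi}{{\normalfont(\arabic{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\La}{\Lambda}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\Cb}{C^{2,\beta}_{\rm loc}}

\title{Potentials for gradients on sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
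\maketitle

\begin{abstract}
For a Lipschitz function $f$ on a Banach space $X$ we ask whether the gradients
on balls $\pa f(B_\ep(x))$ have a selection that is the derivative of a smooth
function. A uniformly continuous selection of this kind exists for all $f$
exactly if $X$ is superreflexive. It is produced, with the optimal H\"older
exponent, by a nonlinear mollifier of finite range. In contrast, a second
derivative cannot be achieved in any infinite dimensional Hilbert space, nor a
locally H\"older continuous one in any infinite dimensional reflexive space.
\end{abstract}

\section{Introduction}

When the derivative of a function $f$ jumps or turns quickly, a descent method
has to take a whole neighborhood of the current point into account. One way is
to collect the generalized gradients over a ball, as Goldstein \cite{Gold} did
in $\R^n$. Mankau and Schuricht \cite{MS} developed this into a gradient
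$\pa f(A)$ on subsets $A$ of an arbitrary Banach space $X$. Another way is to
replace $f$ by a smooth function. In $\R^n$ the two ways fit together, since a
mollification $g$ of $f$ satisfies
\begin{equation}\label{pot}
  g'(x)\in\pa f(B_\ep(x))\quad\text{for all } x\in X
\end{equation}
(cf.\ \cite{ENW}, \cite{LZJ}). We call a Fr\'echet differentiable function
$g:X\to\R$ with \eqref{pot} an {\it $\ep$-potential} of $f$. Every descent
direction of $f$ on $B_\ep(x)$ is then a descent direction of $g$ at $x$, and
$\|g'(x)\|$ bounds the distance of $\pa f(B_\ep(x))$ from the origin. In the
setting of \cite{MS} there is no Lebesgue measure to mollify with. So we ask
which Banach spaces admit potentials, and how smooth these can be.

For Lipschitz functions on a Hilbert space, the regularization of Lasry and
Lions \cite{LL} gives potentials with Lipschitz continuous derivative (cf.\
\cite{Ben}, \cite{CR} for its relation to Clarke's gradient and
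\cite[Remark~2]{KS} for its finite range). In superreflexive spaces Cepedello
Boiso \cite{Cep} obtained approximations whose derivative is H\"older continuous
on bounded sets. The strongest result known to us is due to Johanis \cite{Joh}.
He combines an infimal convolution with an insertion theorem of Ilmanen type
(cf.\ \cite{Kry}) and gets $C^{1,\alpha}$ approximations with the same Lipschitz
constant as $f$. This bounds the norm of $g'(x)$, whereas \eqref{pot} confines
$g'(x)$ to a set that moves with $x$ and may have empty interior. A partition of
unity is of no use here, since its derivative leads out of that set. As for
higher smoothness, approximations with uniformly continuous second derivative
can fail to exist on $\ell^2$ (Nemirovskii and Semenov \cite{NS}). But without
uniformity there are $C^\infty$ approximations on $\ell^2$, even with almost the
same Lipschitz constant (cf.\ \cite{Mou}, \cite{AFLR}).

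In Section~\ref{sm} we construct a nonlinear mollifier on every space whose
modulus of smoothness has power type $p$. It has finite range, preserves order
and convexity, is homogeneous, and commutes with translations. It yields
potentials whose derivative is H\"older continuous with exponent $p-1$, and the
local H\"older constant is controlled by the diameter of $\pa f(B_\ep(x))$, as
for a convolution. This characterizes superreflexive spaces and identifies the
best exponent. In Section~\ref{sd} we show that the analogy with convolution
ends at the second derivative. On any space containing $\ell^2$ some continuous
seminorm has no twice differentiable potential, although no continuity of the
second derivative is required. On any infinite dimensional space not containing
$c_0$ some continuous seminorm has no potential with locally H\"older continuous
second derivative. Among spaces not containing $c_0$, $C^3$ potentials therefore
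characterize finite dimension.

\medskip

{\it Notation:} All Banach spaces are real, and $B_\ep(x)$ is the open ball.
By $\cL$ we mean the functions $X\to\R$ that are Lipschitz continuous on bounded
sets. With Clarke's $\pa f(y)$ and $f^0(y;h)$ (cf.\ \cite{Cla}) we set, following
\cite{MS},
\[
  \pa f(A):=\overline{\operatorname{conv}}^*\bigcup_{y\in A}\pa f(y)\,,\qquad
  f^0(A;h):=\sup_{y\in A}f^0(y;h)\,.
\]
Second differences are written as
$\Delta_hu(x):=\frac12\big(u(x+h)+u(x-h)\big)-u(x)$. A bump is a nonzero real
function with bounded support. The class $\Cb$, $0<\beta\le1$, consists of the
$C^2$ functions with locally $\beta$-H\"older continuous second derivative. The
$\xi_i$ are independent uniform random signs.

\section{Potentials and mollifiers}\label{sm}

We first list the properties of a convolution that we want to keep. A map
$R:\cL\to\cL$ is called an {\it averaging operator of range $r$} if
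\begin{itemize}
\item[(A1)] $f\le\tilde f$ on $\overline{B_r(x)}$ implies
  $Rf(x)\le R\tilde f(x)$,
\item[(A2)] $R(\lambda f+\ell)=\lambda Rf+\ell$ for $\lambda\ge0$ and continuous
  affine $\ell$,
\item[(A3)] $R\big(f(\cdot+h)\big)=(Rf)(\cdot+h)$ for all $h\in X$,
\item[(A4)] $R$ preserves convexity and concavity.
\end{itemize}
Additivity is not required. Ranges add up under composition. The conjugate
$f\mapsto-R(-f)$ and convex combinations of averaging operators of range $r$ are
again averaging operators of range $r$.

\begin{prop}\label{basic}
Let $R$ be an averaging operator of range $r$ and let $f\in\cL$. Then:
\begin{enumerate}
\item For all $x,h\in X$ we have
\begin{align}
  Rf(x+h)-Rf(x)&\le\sup_{\|y-x\|\le r}\big(f(y+h)-f(y)\big)\,,\label{incr}\\
  |Rf(x)-f(x)|&\le\sup_{\|y-x\|\le r}|f(y)-f(x)|\,.\label{close}
\end{align}
\item If $r<\ep$ and $Rf$ is Fr\'echet differentiable, then $Rf$ is an
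$\ep$-potential of $f$.
\end{enumerate}
\end{prop}

\begin{pf}{}
For (1) we compare $f(\cdot+h)$ with $f+c$, and $f$ with constants, on
$\overline{B_r(x)}$ and use (A1)--(A3).

For (2) let $h\in X$ and let $t>0$ satisfy $t\|h\|<\ep-r$. Lebourg's mean value
theorem and \eqref{incr} give $Rf(x+th)-Rf(x)\le t f^0(B_\ep(x);h)$. Hence
$\sk{(Rf)'(x)}{h}\le f^0(B_\ep(x);h)$ for all $h$. This is \eqref{pot}, because
$f^0(A;\cdot)$ is the support function of $\pa f(A)$ (cf.\
\cite[Prop.~2.3]{MS}).
\end{pf}

By \eqref{incr}, $Rf$ inherits every inequality $f(\cdot+h)\le f+c$. This covers
periodicity, monotonicity with respect to a cone, and Lipschitz bounds with
respect to any seminorm.

Let $1<p\le2$. The norm of $X$ is {\it $p$-smooth with constant $K$} if
\begin{equation}\label{psmooth}
  \tfrac12\big(\|x+h\|^p+\|x-h\|^p\big)\le\|x\|^p+K\|h\|^p
  \quad\text{for all } x,h\in X\,.
\end{equation}
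Necessarily $K\ge1$. Such a $K$ exists if and only if the modulus of smoothness
has power type $p$ (cf.\ \cite{BCL}). By Pisier \cite{Pis}, $X$ is superreflexive
if and only if it has an equivalent $p$-smooth norm for some $p>1$.

\begin{theo}[nonlinear mollifier]\label{moll}
Let the norm of $X$ be $p$-smooth with constant $K$ and let $\ep>0$. Then there
is an averaging operator $R$ of range $\ep/2$ with $R(-f)=-Rf$ such that, for
every $f\in\cL$, the function $g=Rf$ is an $\ep$-potential of $f$ and
\begin{equation}\label{local}
  \|g'(y)-g'(x)\|\le C_pK\,\operatorname{diam}\pa f(B_\ep(x))\,
  \Big(\frac{\|y-x\|}{\ep}\Big)^{p-1}\quad\text{for } \|y-x\|<\frac\ep2\,.
\end{equation}
If $f$ is $L$-Lipschitz on $X$, then so is $g$, we have $|g-f|\le L\ep/2$, and
\begin{equation}\label{global}
  \|g'(y)-g'(x)\|\le C_pKL\,\Big(\frac{\|y-x\|}{\ep}\Big)^{p-1}
  \quad\text{for all } x,y\in X\,.
\end{equation}
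The constant $C_p$ depends only on $p$.
\end{theo}

The exponent cannot be improved, as the next statement shows.

\begin{cor}[existence of potentials]\label{char}
For a Banach space $X$ and $1<p\le2$ the following are equivalent:
\begin{enumerate}
\item $X$ has an equivalent $p$-smooth norm.
\item Every Lipschitz function on $X$ has, for every $\ep>0$, an $\ep$-potential
with $(p-1)$-H\"older continuous derivative.
\item The function $\|\cdot\|$ has such an $\ep$-potential for some $\ep>0$.
\end{enumerate}
The equivalence remains true if {\rm(1)} is replaced by superreflexivity and
H\"older continuity by uniform continuity.
\end{cor}

We obtain $R$ as an infinite composition of operators with shrinking ranges.
None of them is expected to produce a smooth function. Each one reduces the
distance to a semiconcave or semiconvex function, at an almost negligible cost
in the constant. Suprema over martingales are a familiar source of such functions
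(cf.\ \cite{Pis}). Here the martingales are killed at a rate adapted to their
steps, which makes the operators homogeneous and allows us to confine them.

Fix $\rho>0$ and $0<\kappa\le1$, and put $s:=\kappa\rho^p$. A {\it walk} is a
finite random sequence $0=W_0,\dots,W_n$ in $X$ that is generated as follows. At
time $0$ it is alive. If it is alive at time $k$, a vector $h_k$ with
$\|h_k\|\le\rho$ is chosen as a function of the past, and we set
\[
  \theta_k:=\frac{s}{s+\|h_k\|^p}\,.
\]
With probability $\theta_k/2$ each, the walk moves to $W_k+h_k$ or to $W_k-h_k$
and stays alive. With probability $1-\theta_k$ it dies and remains at $W_k$ from
then on. The endpoint $W:=W_n$ takes finitely many values and has mean zero. The
walk is {\it confined} if $h_k=0$ whenever $\|W_k\|>\rho$. In that case
$\|W\|\le2\rho$. We define
\begin{equation}\label{P}
  Pu(x):=\sup\big\{\E\,u(x+W)\ \big|\ W\text{ endpoint of a confined walk}\big\}\,.
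\end{equation}
Then $P$ is an averaging operator of range $2\rho$. For (A4) notice that a
supremum of convex functions is convex, and that $Pu=u$ for concave $u$.

For $\La,\delta\ge0$ we write $u\in S(\La,\delta)$ if $u\in\cL$ and there is a
function $\phi:X\to\R$ with
\begin{equation}\label{S}
  u\le\phi\le u+\delta\quad\text{and}\quad
  \Delta_h\phi(x)\le\La\|h\|^p\quad\text{for all } x,h\in X\,.
\end{equation}

\begin{prop}[one step]\label{step}
Assume \eqref{psmooth} and let
\[
  \La':=(1+\kappa)\La+\frac\delta s\,,\qquad \delta':=K\kappa\,(\La s+\delta)\,.
\]
\begin{enumerate}
\item If $u\in S(\La,\delta)$, then $Pu\in S(\La',\delta')$.
\item If $-u\in S(\La,\delta)$, then $-Pu\in S(\La,\delta)$.
\item If $\pm u\in S(\La,\delta)$, then $\pm Tu\in S(\La',\delta')$, where
$Tu:=-P(-Pu)$.
\end{enumerate}
\end{prop}

\begin{pf}{}
For (1) let $\phi$ be as in \eqref{S}. Consider any walk, and let $A_k$ be the
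event that it is alive at time $k$. Since $\theta_k\|h_k\|^p=s(1-\theta_k)$, we
have
\[
  \E\,\phi(x+W_{k+1})-\E\,\phi(x+W_k)
  =\E\big[1_{A_k}\theta_k\,\Delta_{h_k}\phi(x+W_k)\big]
  \le\La s\,\Prob(A_k\setminus A_{k+1})\,.
\]
The events $A_k\setminus A_{k+1}$ are disjoint. Summing over $k$, and applying
the same argument to $\|\cdot\|^p$, we get
\begin{equation}\label{mart}
  \E\,\phi(x+W)\le\phi(x)+\La s\quad\text{and}\quad\E\,\|W\|^p\le Ks\,.
\end{equation}
Let $v(x)$ be the supremum in \eqref{P} taken over {\it all} walks. By
\eqref{mart},
\begin{equation}\label{chain}
  \phi-\delta\le u\le Pu\le v\le\phi+\La s\le u+\La s+\delta\,.
\end{equation}
We claim that $v$ satisfies \eqref{S} for $Pu$, $\La'$, $\delta'$.

Let $\|h\|\le\rho$ and $\theta:=s/(s+\|h\|^p)$. We may start a walk with $h_0=h$
and, if it survives, continue with arbitrary walks from $x+h$ and from $x-h$.
(These can be given equal lengths by adding zero steps.) Thus
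\[
  v(x)\ge\tfrac\theta2\big(v(x+h)+v(x-h)\big)+(1-\theta)\,u(x)\,,
\]
and with \eqref{chain} we obtain
\[
  \Delta_hv(x)\le\frac{\|h\|^p}{s}\big(v(x)-u(x)\big)
  \le\Big(\La+\frac\delta s\Big)\|h\|^p\le\La'\|h\|^p\,.
\]
If $\|h\|>\rho$, then $s\le\kappa\|h\|^p$, and \eqref{chain} gives
\[
  \Delta_hv(x)\le\Delta_h\phi(x)+\La s+\delta
  \le\Big(\La+\kappa\La+\kappa\frac\delta s\Big)\|h\|^p\le\La'\|h\|^p\,.
\]
It remains to show that $v\le Pu+\delta'$. Given a walk with endpoint $W$, we
stop it at the first time when $\|W_k\|>\rho$ and use only zero steps afterwards.
This is a confined walk with endpoint $\tilde W$, and $W=\tilde W$ unless
$\|\tilde W\|>\rho$. In the latter case the original walk is alive at the
stopping time and, conditionally on the past, its remaining increments form a
walk. Therefore
\[
  \E\,u(x+W)\le\E\,u(x+\tilde W)+\Prob(\|\tilde W\|>\rho)\,\sup_X(v-u)\,.
\]
By \eqref{mart} the probability is at most $Ks/\rho^p=K\kappa$. Now
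\eqref{chain} yields $v\le Pu+\delta'$.

For (2) we have a function $\psi$ with $u-\delta\le\psi\le u$ and
$\Delta_h\psi\ge-\La\|h\|^p$. Formula \eqref{P} makes sense for $\psi$ and gives
$Pu-\delta\le P\psi\le Pu$. The lower bound on the second differences is
preserved by translations, averages, and suprema. Hence $-P\psi$ satisfies
\eqref{S} for $-Pu$.

For (3) we get $Pu\in S(\La',\delta')$ and $-Pu\in S(\La,\delta)$ from (1) and
(2). Then we apply (1) and (2) once more, now to the function $-Pu$.
\end{pf}

\begin{pf}{ of Theorem \ref{moll}}
For $n\ge1$ let
\[
  \rho_n:=2^{-n-3}\ep\,,\qquad\kappa_n:=\frac{2^{-n}}{9K}\,,\qquad
  s_n:=\kappa_n\rho_n^p\,,
\]
and let $T_n$ be the corresponding operator from Proposition \ref{step}\,(3). Its
range is $4\rho_n$, and $\sum_n4\rho_n=\ep/2$. For $f\in\cL$ we put $f_1:=f$ and
$f_{n+1}:=T_nf_n$. By \eqref{incr} the $f_n$ have a common Lipschitz constant on
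each bounded set. By \eqref{close} they converge uniformly on bounded sets to a
function $T_\infty f\in\cL$. Properties (A1)--(A4) pass to the limit. Hence
\[
  Rf:=\tfrac12\big(T_\infty f-T_\infty(-f)\big)
\]
is an averaging operator of range $\ep/2$ with $R(-f)=-Rf$.

Assume first that $f$ is $L$-Lipschitz on $X$. Then $g=Rf$ is $L$-Lipschitz and
$|g-f|\le L\ep/2$ by Proposition \ref{basic}. Since
$Lt-L\ep^{1-p}t^p\le L\ep$ for $t\ge0$, the function
\[
  \phi(x):=L\ep+\inf_{y\in X}\big(f(y)+L\ep^{1-p}\|x-y\|^p\big)
\]
lies between $f$ and $f+L\ep$. By \eqref{psmooth} it satisfies
$\Delta_h\phi\le KL\ep^{1-p}\|h\|^p$. The same applies to $-f$. Thus
$\pm f_1\in S(\La_1,\delta_1)$ with $\La_1:=KL\ep^{1-p}$ and $\delta_1:=L\ep$.
Proposition \ref{step}\,(3) gives $\pm f_n\in S(\La_n,\delta_n)$ where, with
$m_n:=\La_n+\delta_n/s_n$,
\[
  \La_{n+1}\le(1+\kappa_n)\,m_n\,,\qquad\delta_{n+1}=K\kappa_ns_nm_n\,.
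\]
As $s_n/s_{n+1}=2^{p+1}\le8$, it follows that
\[
  m_{n+1}\le(1+9K\kappa_n)\,m_n=(1+2^{-n})\,m_n\,.
\]
Consequently $m_n\le\La:=3m_1$ for all $n$, and $\delta_n\le\La s_n\to0$. Here
$\La\le C_0KL\ep^{1-p}$ with an absolute constant $C_0$. From \eqref{S} we have
$|\Delta_hf_n|\le\La\|h\|^p+\delta_n$. Passing to the limit, for $f$ and for
$-f$, we arrive at
\begin{equation}\label{second}
  |\Delta_hg(x)|\le\La\|h\|^p\quad\text{for all } x,h\in X\,.
\end{equation}

We recall the standard argument that leads from \eqref{second} to
\eqref{global}. Fix $x$ and set $a_k(h):=2^k\big(g(x+2^{-k}h)-g(x)\big)$. Then
$|a_{k-1}(h)-a_k(h)|\le\La2^{-k(p-1)}\|h\|^p$. So $a(h):=\lim_k a_k(h)$ exists,
$a(2h)=2a(h)$, and
\[
  |g(x+h)-g(x)-a(h)|\le c_p\La\|h\|^p\,,\qquad c_p:=(2^{p-1}-1)^{-1}\,.
\]
Applying \eqref{second} to the points $x+2^{1-k}h$, $x+2^{1-k}h'$ and their
midpoint, we get $a(h)+a(h')=a(h+h')$. Since $|a(h)|\le L\|h\|$, the map $a$ is
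linear, and it is the Fr\'echet derivative $g'(x)$. With
$r(x,z):=g(z)-g(x)-\sk{g'(x)}{z-x}$ we have
\[
  \sk{g'(y)-g'(x)}{h}=r(x,y+h)-r(x,y)-r(y,y+h)\,.
\]
Taking the supremum over $\|h\|=\|y-x\|$ gives \eqref{global} with
$C_p=6c_pC_0$.

Now let $f\in\cL$ and $x\in X$ be arbitrary. Choose $a\in\pa f(x)$ and put
$D:=\operatorname{diam}\pa f(B_\ep(x))$. By the mean value theorem $f-a$ is
$D$-Lipschitz on $B_\ep(x)$, and it extends from there to a $D$-Lipschitz
function $\tilde f$ on $X$. By (A1) and (A2) we have $Rf=R\tilde f+a$ on
$B_{\ep/2}(x)$. Hence $Rf$ is Fr\'echet differentiable, and \eqref{global} for
$\tilde f$ gives \eqref{local}. Finally, $Rf$ is an $\ep$-potential by
Proposition \ref{basic}\,(2).
\end{pf}

For all negative results we use seminorms. Their potentials have to grow.

\begin{prop}\label{semi}
Let $f$ be a seminorm on $X$ with $f\le L\|\cdot\|$ and let $g$ be an
$\ep$-potential of $f$. Then $|g(x)-g(y)|\le f(x-y)$ for all $x,y\in X$, and
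\[
  g(x)-g(0)\ge\tfrac12f(x)\quad\text{whenever } f(x)\ge64L\ep\,.
\]
\end{prop}

\begin{pf}{}
Every $a\in\pa f(y)$ satisfies $a\le f$ and $\sk ay=f(y)$. If $y\in B_\ep(x)$,
then also $\sk ax\ge f(x)-2L\ep$. Both inequalities for $a$ pass to the
weak$^*$-closed convex hull and, thus, to $g'(x)$. The first one gives the
Lipschitz bound. If $f(x)\ge64L\ep$, the second one gives
$\sk{g'(tx)}{x}\ge f(x)-2L\ep/t\ge\frac34f(x)$ for $t\ge\frac18$. For smaller $t$
we use $\sk{g'(tx)}{x}\ge-f(x)$. Integration over $[0,1]$ yields
$g(x)-g(0)\ge\frac{17}{32}f(x)$.
\end{pf}

\begin{pf}{ of Corollary \ref{char}}
Gradients on sets do not depend on the choice of an equivalent norm. So (1)
implies (2) by Theorem \ref{moll}, applied to the $p$-smooth norm with a smaller
radius. Clearly (2) implies (3). Let $g$ be as in (3), and choose
$\chi\in C^\infty(\R)$ with bounded derivatives, $\chi(0)=1$, and $\chi=0$ on
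$[32\ep,\infty[$. By Proposition \ref{semi}, $\chi\circ(g-g(0))$ is a bump, and
its derivative is $(p-1)$-H\"older or uniformly continuous if $g'$ is. A space
with such a bump has an equivalent $p$-smooth norm or is superreflexive,
respectively (cf.\ \cite{FWZ}, \cite[Section~V.3]{DGZ}). For the remaining
implication in the superreflexive case we use Pisier's theorem.
\end{pf}

\begin{exam}
For $X=L^q(0,1)$ with $1<q<\infty$ the norm is $\min\{q,2\}$-smooth, and no
equivalent norm does better. Thus the optimal H\"older exponent for the
derivative of a potential is $\min\{q-1,1\}$. For $q\ge2$ we can take $K=q-1$
(cf.\ \cite{BCL}). Then $\pa f(B_\ep(\cdot))$ contains a gradient field with
Lipschitz constant $C_2(q-1)L/\ep$ for every $L$-Lipschitz $f$. On $c_0$ and on
$\ell^1$ the norm has no potential with uniformly continuous derivative.
\end{exam}

\section{Second derivatives of potentials}\label{sd}

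The spaces $\ell^2$ and $L^4(0,1)$ have norms that are $C^\infty$ away from the
origin, so one might expect $C^\infty$ potentials there. We show that this
fails. A {\it subquotient} of $X$ is a Banach space $Z$ for which there are a
closed subspace $Y\subset X$ and a bounded linear surjection $\pi:Y\to Z$.

\begin{theo}[limits of smoothness]\label{neg}
Let $X$ be a Banach space.
\begin{enumerate}
\item If $\ell^2$ is a subquotient of $X$, then there is a continuous seminorm on
$X$ that has no twice Fr\'echet differentiable $\ep$-potential for any $\ep>0$.
\item If some infinite dimensional closed subspace of $X$ contains no isomorphic
copy of $c_0$, then there is a continuous seminorm on $X$ that has no
$\ep$-potential in $\Cb$ for any $\ep>0$ and any $\beta\in\,]0,1]$.
\end{enumerate}
\end{theo}

Part (1) applies to all infinite dimensional Hilbert spaces and to all
$L^q(0,1)$, and part (2) to all infinite dimensional reflexive spaces. Since
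convolution gives $C^\infty$ potentials in $\R^n$, we have the following
consequence.

\begin{cor}
A Banach space containing no copy of $c_0$ is finite dimensional if and only if
every Lipschitz function on it has an $\ep$-potential of class $C^3$ for some
$\ep>0$.
\end{cor}

The proof of Theorem \ref{neg} needs three preparations. First we observe that
potentials descend to subquotients. This is where the exact inclusion in
\eqref{pot} is essential.

\begin{prop}\label{trans}
Let $Z$ be a subquotient of $X$ and let $\nu$ be a continuous seminorm on $Z$.
Then there is a continuous seminorm $f$ on $X$ with the following property. If
$f$ has an $\ep$-potential that is twice Fr\'echet differentiable, or in $\Cb$,
then there is a function $g:Z\to\R$ of the same class with
\begin{equation}\label{sub}
  |g(z)-g(z')|\le\nu(z-z')\quad\text{for all } z,z'\,,\qquad
  g(z)\to\infty\quad\text{as }\nu(z)\to\infty\,.
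\end{equation}
\end{prop}

\begin{pf}{}
Choose $L$ with $\nu\circ\pi\le L\|\cdot\|$ on $Y$. Then
$f(x):=\inf_{y\in Y}\big(\nu(\pi y)+L\|x-y\|\big)$ is a continuous seminorm that
extends $\nu\circ\pi$. Let $G$ be the restriction to $Y$ of a potential of $f$.
By Proposition \ref{semi}, $G$ is constant on the cosets of $\ker\pi$, and
$G=g\circ\pi$ with some $g$ satisfying \eqref{sub}. The forms $G'(y)$ and
$G''(y)$ depend only on $\pi y$ and vanish if an argument lies in $\ker\pi$.
Hence they induce forms on $Z$. By the open mapping theorem each $z\in Z$ has a
preimage of norm at most $C\|z\|$. Lifting all increments in this way, we see
that the induced forms are bounded, that they are the Fr\'echet derivatives of
$g$, and that local H\"older continuity is preserved.
\end{pf}

Next we show that on $L^2(0,1)$ twice differentiable monotone functions obey a
minimum principle. The underlying fact is that they are harmonic in the sense of
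L\'evy \cite{Levy}. We write $|E|$ for Lebesgue measure and use the pointwise
order.

\begin{prop}[bang-bang principle]\label{bang}
Let $g:L^2(0,1)\to\R$ be twice Fr\'echet differentiable, and let $g+\ell$ be
nondecreasing for some continuous linear functional $\ell$. Then
\[
  \inf\big\{g(x)\ \big|\ |x|=c\text{ a.e.}\big\}\le g(0)
  \quad\text{for all } c>0\,.
\]
\end{prop}

\begin{pf}{}
Fix $x$, and put $a:=g'(x)+\ell\in L^2(0,1)$ and $Q(h):=\frac12g''(x)(h,h)$. For
$\eta>0$ there is $t>0$ such that
\[
  \big|(g+\ell)(x+h)-(g+\ell)(x)-\sk ah-Q(h)\big|\le\eta t^2
  \quad\text{if }\|h\|_2=t\,.
\]
We use this for $\pm h$, where $h=t|E|^{-1/2}1_E\ge0$. Monotonicity gives
$|Q(h)|\le\sk ah+\eta t^2$ and, thus,
\[
  \frac{|Q(1_E)|}{|E|}\le\frac{\|a1_E\|_2}{t}+\eta\,.
\]
Hence $Q(1_E)=o(|E|)$ uniformly as $|E|\to0$. Now split a set $A$ of positive
measure into sets $E_1,\dots,E_n$ of equal measure. Then
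\[
  \E\,Q\Big(\sum_j\xi_j1_{E_j}\Big)=\sum_jQ(1_{E_j})\to0
  \quad\text{as } n\to\infty\,.
\]
Consequently, for every $x$, every such $A$, and every $\eta>0$, there is some
$h$ with
\begin{equation}\label{flat}
  |h|=1_A\quad\text{and}\quad\tfrac12g''(x)(h,h)<\eta\|h\|_2^2\,.
\end{equation}

The set $M:=\{x\mid |x|\le c\text{ a.e.}\}$ is closed, bounded, and convex, and
$g$ is bounded on $M$ by monotonicity of $g+\ell$. We use Stegall's variational
principle \cite{Ste}: a lower semicontinuous function that is bounded below on a
closed bounded convex subset of a reflexive space attains a strong minimum after
adding a suitable linear functional of arbitrarily small norm. So for $\eta>0$
there is $b$ with $\|b\|_2\le\eta$ such that
\[
  G:=g-\eta\|\cdot\|_2^2+\sk b\cdot
\]
attains its minimum on $M$ at some $x$. Suppose that $|x|\le c-\gamma$ on a set
$A$ of positive measure for some $\gamma>0$. With $h$ from \eqref{flat} we have
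$x\pm th\in M$ for $0<t\le\gamma$, and
\[
  0\le\Delta_{th}G(x)
  =t^2\big(\tfrac12g''(x)(h,h)-\eta\|h\|_2^2\big)+o(t^2)\,.
\]
This is impossible for small $t$. Hence $|x|=c$ a.e., and $G(x)\le G(0)$ gives
$g(x)\le g(0)+\eta(c^2+c)$. Since $\eta$ was arbitrary, the proof is complete.
\end{pf}

The last preparation adapts known arguments from the theory of smooth bumps
(cf.\ \cite{FWZ}, Deville \cite{Dev}, and \cite[Chapter~V]{DGZ}).

\begin{prop}\label{nobump}
Let $Z$ be a reflexive space with one of the following properties:
\begin{enumerate}
\item $Z$ has type $2$ and cotype $r$ for all $r>2$, but it is not isomorphic to
a Hilbert space.
\item There are exponents $r>2$, arbitrarily close to $2$, for each of which $Z$
contains uniformly isomorphic copies of the spaces $\ell^r_N$, $N\ge1$.
\end{enumerate}
Then no Lipschitz function $g\in\Cb(Z)$ satisfies $g(z)\to\infty$ as
$\|z\|\to\infty$.
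\end{prop}

\begin{pf}{}
Suppose that $g$ is such a function. Choose $r_0$ with $g(z)\ge g(0)+1$ for
$\|z\|\ge r_0$. By Stegall's principle there is $a\in Z^*$ with
$\|a\|<1/(r_0+1)$ such that $g+a$ has a strong minimum on
$\overline{B_{r_0+1}(0)}$ at some $z_0$. Comparison with the origin shows that
$\|z_0\|<r_0$. Put $\psi(z):=(g+a)(z_0+z)-(g+a)(z_0)$, and take
$0<\rho\le\frac12$ such that $\psi''$ is $\beta$-H\"older on $B_{2\rho}(0)$. As
the minimum is strong, $\psi\ge\gamma$ on $\{\rho\le\|z\|\le1\}$ for some
$\gamma>0$. Let $\chi\in C^\infty(\R,[0,1])$ satisfy $\chi(0)=0$ and $\chi=1$ on
$[\gamma,\infty[$. We set $b(z):=\chi(\psi(\rho z))$ for $\|z\|<2$ and $b(z):=1$
otherwise. Then $b\ge0$, $b(0)=0$, $b(z)=1$ for $\|z\|\ge1$, and $b''$ is bounded
and $\beta$-H\"older on all of $Z$.

Let $t>0$ and let $h_1,\dots,h_n$ be vectors with $\|h_k\|\le D$. Put
$S_k:=t\sum_{i\le k}\xi_ih_i$ and assume that
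\begin{equation}\label{choice}
  |b''(z)(h_k,h_k)|\le t^\beta\quad\text{for all values $z$ of }S_{k-1}
  \text{ and all } k\le n\,.
\end{equation}
Taylor's formula gives $\E\,b(S_k)-\E\,b(S_{k-1})\le Ct^{2+\beta}$, where $C$
depends only on $b$ and $D$. Therefore
\begin{equation}\label{exit}
  \Prob(\|S_n\|\ge1)\le\E\,b(S_n)\le Cnt^{2+\beta}\,.
\end{equation}
We contradict this by choosing $t$ of order $n^{-1/r}$ with $2<r<2+\beta$.

For (1) notice that $Z^*$ has cotype $2$. By Kwapie\'n's theorem every bounded
operator from a space of type $2$ to a space of cotype $2$ factors through a
Hilbert space (cf.\ \cite[Section~7.4]{AK}). Hence, for any finite family of
bounded bilinear forms $F$ on $Z$, there is a bounded operator $J$ from $Z$ to a
Hilbert space with $|F(h,h)|\le\|Jh\|\,\|h\|$ for all $F$ in the family. By
assumption $J$ is not bounded below. So, for any $n$ and $t$, we can successively
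choose unit vectors $h_k$ with \eqref{choice}. Cotype $r$ and the inequalities of
Kahane and Paley--Zygmund provide $c>0$, depending only on $Z$ and $r$, with
$\Prob(\|S_n\|\ge ctn^{1/r})\ge c$. For $t=c^{-1}n^{-1/r}$ and large $n$ this
contradicts \eqref{exit}.

For (2) we take an admissible $r<2+\beta$. There is $D$ such that, for every
$N$, we find $e_1,\dots,e_N\in Z$ with
$\|\lambda\|_r\le\|\sum_j\lambda_je_j\|\le D\|\lambda\|_r$ for all
$\lambda\in\R^N$. If $F$ is a bounded bilinear form and $\sigma_j$ is the sign of
$F(e_j,e_j)$, then
\[
  \sum_j|F(e_j,e_j)|
  =\E\,F\Big(\sum_j\xi_je_j,\sum_j\xi_j\sigma_je_j\Big)\le\|F\|D^2N^{2/r}\,.
\]
Fix $n$ and $t=n^{-1/r}$. Since $b''$ is bounded, at each step at most
$O(N^{2/r})$ of the vectors $e_j$ violate \eqref{choice}, with a constant
independent of $N$. For large $N$ we can thus choose distinct $h_1,\dots,h_n$
among the $e_j$. Then $\|S_n\|\ge1$ surely, which contradicts \eqref{exit} for
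large $n$.
\end{pf}

\begin{pf}{ of Theorem \ref{neg}}
In each case we specify $Z$ and $\nu$ such that no function of the relevant
class satisfies \eqref{sub}. The assertion then follows from Proposition
\ref{trans}.

For (1) we take $Z=L^2(0,1)$ and $\nu(z)=\int_0^1|z|$. If $g$ satisfies
\eqref{sub}, then $g(z)+\int_0^1z$ is nondecreasing, and $g(z)\ge g(0)+1$
whenever $|z|=c$ a.e.\ with $c$ large. By Proposition \ref{bang}, $g$ is not
twice Fr\'echet differentiable.

For (2) let $Y\subset X$ be a separable infinite dimensional closed subspace
without a copy of $c_0$. If $Y$ has no $C^2$ bump, we take $Z=Y$ and
$\nu=\|\cdot\|$, since a $C^2$ function with \eqref{sub} would yield such a bump.
Otherwise we use the theorem of Fabian, Whitfield, and Zizler: a space that
contains no copy of $c_0$ and has a bump with locally Lipschitz derivative admits
an equivalent $2$-smooth norm (cf.\ \cite{FWZ}, \cite[Section~V.3]{DGZ}). Thus $Y$
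is reflexive, has type $2$, and
\[
  q:=\inf\{r\mid Y\text{ has cotype }r\}<\infty\,.
\]
If $Y$ is isomorphic to $\ell^2$, part (1) applies. If it is not, but $q=2$, we
take $Z=Y$ and $\nu=\|\cdot\|$ and use Proposition \ref{nobump}\,(1).

It remains to treat $q>2$. By the theorem of Maurey and Pisier \cite{MP}, every
closed subspace of finite codimension in $Y$ contains $2$-isomorphic copies of
all $\ell^q_N$. For $2<r<q$ the conjugate exponents satisfy $1<q'<r'<2$, so
$\ell^{r'}$ embeds isometrically into $L^{q'}(0,1)$ (cf.\
\cite[Section~6.4]{AK}). By discretization and duality, each $\ell^r_n$ is
$2$-isomorphic to a quotient of some $\ell^q_N$. Let $(r_k,n_k)$ enumerate all
pairs with rational $r\in\,]2,q[$ and $n\ge1$. Mazur's construction of basic
sequences (cf.\ \cite[Section~1.5]{AK}) now gives finite dimensional subspaces
$F_k\subset E_k\subset Y$ with two properties. The $E_k$ form a Schauder
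decomposition of their closed span $Y_0$ whose coordinate projections $\Pi_k$
have norm at most $4$, and $E_k/F_k$ is $4$-isomorphic to $\ell^{r_k}_{n_k}$. Let
$F$ be the closed span of the $F_k$. Since $\Pi_kF\subset F_k$, we have
\[
  \operatorname{dist}(e,F)\le\operatorname{dist}(e,F_k)
  \le4\operatorname{dist}(e,F)\quad\text{for all } e\in E_k\,.
\]
Hence the reflexive space $Z:=Y_0/F$ contains a $16$-isomorphic copy of every
$\ell^{r_k}_{n_k}$. We take its norm for $\nu$ and use Proposition
\ref{nobump}\,(2).
\end{pf}

\begin{rem}
Some borderline cases are not decided by these results. We do not know which
non-superreflexive spaces admit $C^1$ potentials for all Lipschitz functions,
whether $c_0$ admits smoother ones, or whether $C^2$ potentials always exist on
$\ell^q$ for $2<q<\infty$.
\end{rem}

We close with an example in which all levels of smoothness can be compared.

\begin{exam}
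Let $X=L^2(0,1)$ and $f(x):=\int_0^1|x|$.
\begin{enumerate}
\item For $0<\tau<\ep$ let $\omega\in C^1(\R)$ be the Huber function with
$\omega(0)=0$ and $\omega'(t)=\max\{-1,\min\{1,t/\tau\}\}$. Then
$g(x):=\int_0^1\omega(x)$ has the Lipschitz continuous derivative
$g'(x)=\omega'(x)$, which belongs to $\pa f\big(x-\tau\omega'(x)\big)$. So $g$ is
an $\ep$-potential of $f$. By Propositions \ref{semi} and \ref{bang}, no
potential of $f$ is twice Fr\'echet differentiable.

\item By Moulis \cite{Mou}, for every $\eta>0$ there is
$\tilde g\in C^\infty(X)$ with $\|\tilde g'-g'\|<\eta$ on $X$. Hence
$\tilde g'(x)$ has distance less than $\eta$ from $\pa f(B_\ep(x))$ for all $x$.
The obstruction in (1) thus disappears under any positive tolerance in
\eqref{pot}.

\item The function $f_+(x):=\int_0^1\max\{x,0\}=\frac12f(x)+\frac12\int_0^1x$ is
convex, Lipschitz continuous, and nondecreasing. Let $u$ be nondecreasing and
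twice Fr\'echet differentiable. Proposition \ref{bang}, applied to
$u(x)-\frac12\int_0^1x$ with $c=1$, gives
\[
  \sup_{\|x\|_2\le1}|u(x)-f_+(x)|\ge\tfrac14\,.
\]
In particular, no averaging operator on $X$, whatever its range, can map $f_+$ to
a twice Fr\'echet differentiable function: by Proposition \ref{basic} the image
would be nondecreasing and at bounded distance from $f_+$, and rescaling would
contradict this estimate.
\end{enumerate}
\end{exam}

\end{document}
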